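# The sample size for feature selection under a general error density and an arbitrary feature covariance

Claude

*Autonomous unpublished manuscript*

## Summary

We determine, up to universal constants, how many observations are needed to identify the relevant features in linear regression with Gaussian features. The covariance matrix is arbitrary. The error density needs no moment, smoothness or shape condition, only a finite entropy-type index. The answer is a new degree of separation. Its numerator is the information carried by a rival model after the error has been smoothed at a level set by the unknown nonzero coefficients. Its denominator is the logarithm of the rival's rank in distance from the true model. Above a constant multiple of the resulting threshold, a likelihood method selects every model of size $s$. Below a constant multiple, no method selects every model of size $2s$. Consequently, the Hellinger separation condition of Shen, Pan and Zhu can overstate the required sample size by a factor $s$, and understate it by a factor $\sqrt{s/\log s}$. We also obtain the largest admissible number of candidate features, and the optimal estimation error after selection.

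**Keywords:** degree of separation; irregular likelihood; nuisance parameters; smoothed Fisher information; support recovery

## 1 Introduction

A wrong model can resemble the right one for three reasons: its features are correlated with the true features, the errors hide the difference, or the coefficients shared by the two models adjust to absorb it. This article measures the three effects together.

Consider independent observations
$$
Y_i=X_i^T\beta+\varepsilon_i,\qquad X_i\sim N_p(0,\Sigma),\qquad i=1,\dots,n, \tag{1}
$$
where $\Sigma$ is positive definite and $\varepsilon_i$ is independent of $X_i$ with density $f$. Write $\|v\|^2=v^T\Sigma v$. The aim is to recover the support $A$ of $\beta$ uniformly over
$$
B(s,\gamma)=\{\beta:\ |A|\le s,\ |\beta_j|\ge\gamma\text{ for }j\in A\}.
$$
For this purpose the values of the nonzero coefficients are nuisance parameters.

Shen, Pan and Zhu [17] proposed one condition to govern selection for general likelihoods:
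$$
C_{\min}\ge d_0\,\frac{\log p}{n}. \tag{2}
$$
Here $C_{\min}$ is the least squared Hellinger distance to a wrong model of no greater size, per omitted feature. They asked how many candidate features can be handled and whether this depends on the error tail. They also asked whether selection sharpens estimation, and what many nuisance parameters cost.

For Gaussian errors and $\Sigma=I$, the sample size is well understood [14, 15, 18, 19]. Scarlett and Cevher [16] allow general observation laws, with independent features and concentration conditions that are verified model by model. For correlated features, Guo, Zhu and Fan [8] analyze best subset selection, while Gao and Aragam [6] and Gao, Tai and Aragam [7] obtain minimax rates over classes of covariance matrices. Finite-sample results for irregular errors are available for estimation, in location models [9] and in regression [5]. We know of no earlier published matching bounds for selection that hold for each pair $(\Sigma,f)$.

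This article gives such bounds, and answers the three questions within model (1).

- First, Theorems 1 and 2 identify the sample size, and Proposition 1 converts it to a bound on $p$. Heavy tails do not change its order, but singularities of $f$ do.
- Second, estimation after selection attains the best error available when $A$ is known, up to constants in the error and the sample size.
- Third, $s$ nuisance coefficients cost as much as adding Gaussian noise of an explicit variance to the errors.

The results have limits. The method knows $\Sigma$ and $f$, and it uses exhaustive search. The sparsity must be at least logarithmic in $n$, and the error probability lies between $e^{-s}$ and $1/s$. The lower bound concerns sparsity $2s$, whereas the upper bound concerns $s$.

Section 2 describes the method, Section 3 states the theory, and Section 4 gives applications. Proofs are in Section 5. Throughout, $c$ and $C$ are positive universal constants, and $G$ is a standard normal variable or vector.

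## 2 Method and computation

### 2.1 The smoothing level

Let $f_t$ be the density of $\varepsilon+\sqrt t\,G$, and put
$$
I(t)=\int \frac{(f_t')^2}{f_t},\qquad D(t,u)=\frac12\int_t^u I(v)\,dv .
$$
The function $I$ is finite and nonincreasing. By de Bruijn's identity, $D(t,u)$ is the mutual information between a $N(0,u-t)$ signal and its sum with an error drawn from $f_t$. Let $\sigma$ be a median of $|\varepsilon|$. Our only requirement on $f$ is
$$
\Gamma=1+D(0,\sigma^2)<\infty .
$$
It holds if $f$ has finite Fisher information. It also holds if $f$ has finite entropy and $E\log(1+|\varepsilon|)<\infty$.

For $\lambda\ge20$, let $t_\lambda$ be the smallest global minimizer of
$$
\lambda D(0,t)-\tfrac12\log t,\qquad t>0. \tag{3}
$$
Think of $\lambda$ as the number of observations per unknown coefficient. For standard normal errors, $t_\lambda=1/(\lambda-1)$. For uniform errors, $t_\lambda\asymp\lambda^{-2}$.

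Gaussian smoothing of a likelihood was used for location estimation in [9]. Criterion (3) resembles the replica-symmetric potentials for proportional asymptotics [2].

### 2.2 Selection by pairwise comparison

**Algorithm 1.**

*Step 1 (Smoothing).* Set $t=t_{n/(C_0s)}$, where $C_0$ is a large universal constant. Add independent $N(0,t)$ variables to the responses, giving $\tilde Y_i$.

*Step 2 (Fitting).* For each feature set $T$ with $|T|\le2s$, append $2s-|T|$ artificial independent $N(0,1)$ features, giving rows $\tilde X_i\in\mathbb R^{2s}$. Draw $b$ from the density proportional to
$$
\prod_i f_t^{1/2}(\tilde Y_i-\tilde X_i^Tb).
$$
Let $\hat\beta_T$ consist of its coordinates in $T$.

*Step 3 (Comparison).* For $S\subset T$, let $d_T(S)$ be the $\|\cdot\|$-distance from $\hat\beta_T$ to
$$
M_T(S)=\{b\in\mathbb R^T:\ |b_j|\ge3\gamma/4\text{ on }S,\ \ |b_j|\le\gamma/4\text{ on }T\setminus S\}.
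$$
Say that $S$ beats $S'$ if $d_T(S)<d_T(S')$ for $T=S\cup S'$.

*Step 4 (Output).* Among sets of size at most $s$, let $\hat A$ be the one that beats all others, or $\emptyset$ if there is none. Put $\hat\beta=\hat\beta_{\hat A}$.

The density in Step 2 is proper when $n\ge4s$, by the Cauchy–Schwarz inequality and boundedness of $f_t$.

Fractional posteriors [20] and selection by tests [3] are established devices. Pairwise comparisons of supports appear in [7, 13]. The tolerance $\gamma/4$ in Step 3 is suggested by the truncation parameter of [17]. Here it ensures that the true model fits exactly with high probability, whatever the dimension of $T$.

## 3 Theory

### 3.1 Degree of separation

Call disjoint sets $S,U$ *admissible* if $|U|\le s$ and $|S|+|U|\le2s$. Define
$$
a(U|S)=\min\{\|v\|:\ \operatorname{supp}v\subset S\cup U,\ |v_j|\ge\gamma\text{ for }j\in U\}.
$$
This is the smallest signal produced by adding $U$ when the coefficients on $S$ are free to adjust.

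Let $N_S(a)$ be the number of sets $U$, including $\emptyset$, that are admissible with $S$ and have $a(U|S)\le a$. For an error probability $\delta$, put
$$
H(U|S)=\log\frac{N_S(a(U|S))}{\delta},\qquad \Delta_\lambda(a)=D(t_\lambda,\,t_\lambda+a^2).
$$
For real $n\ge 20s$, the degree of separation and the critical sample size are
$$
C_*(n)=\min_{S,\ U\ne\emptyset}\frac{\Delta_{n/s}(a(U|S))}{H(U|S)},\qquad n_*=\inf\{n\ge20s:\ nC_*(n)\ge1\}, \tag{4}
$$
where the minimum is over admissible pairs. The covariance enters only through $a$ and $H$, and the error density only through $\Delta$.

**Assumption A.** $\Gamma<\infty$, $\ \max\{C,\log(n\Gamma)\}\le s\le p/2$, and $e^{-s}\le\delta\le1/s$.

### 3.2 Error bound and estimation after selection

**Theorem 1 (Sufficient sample size).** Under Assumption A, suppose $n\ge Cn_*$. For every $\beta\in B(s,\gamma)$, with probability at least $1-\delta$, Algorithm 1 has both of the following properties.

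- **A.** (Selection) $\hat A=A$.
- **B.** (Estimation) $\|\hat\beta-\beta\|^2\le C\,t_{n/(C_0s)}$.

### 3.3 Necessary condition

**Theorem 2 (Necessary sample size).** Under Assumption A, the following hold for every method, including methods that know $(\Sigma,f,s,\gamma)$.

- **A.** (Selection) If $n\le cn_*$, then $\sup_{\beta\in B(2s,\gamma)}P(\hat A\ne A)>\delta$.
- **B.** (Estimation) If $n>s$, then even when a support of size $s$ is known, some $\beta\in B(s,\gamma)$ with that support satisfies $P\{\|\hat\beta-\beta\|^2\ge c\,t_{Cn/s}\}\ge1/2$.

No constant in either theorem depends on $f$ or $\Sigma$.

## 4 Applications

### 4.1 The number of candidate features

Let $\kappa^2=\gamma^2/\max_j(\Sigma^{-1})_{jj}$. This is $\gamma^2$ times the smallest variance of one feature given the others.

**Proposition 1.** If $\delta\ge1/p$, then for every $\Sigma$ and $f$,
$$
C_*(n)\ge c\,\frac{\Delta_{n/s}(\kappa\sqrt s)}{s\log p}.
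$$
If $\Sigma=I$ and $p\ge s^2$, the reverse inequality holds with $c$ replaced by $2$.

Thus, up to a constant factor in $n$, selection is possible whenever
$$
\log p\le\frac ns\,\Delta_{n/s}(\kappa\sqrt s).
$$
For independent features and $p\ge s^2$ this cannot be improved. In that range, independent features are least favorable among all designs with a given $\kappa$, whatever the error density.

### 4.2 Tails and singularities

**Proposition 2.** Suppose $tI(t)\asymp\min(t,1)^{\alpha/2}$ for some $0<\alpha\le2$. Write $a=a(U|S)$ and $H=H(U|S)$. Then, with constants depending only on $f$,
$$
n_*\asymp s+\max_{S,\ U\neq\emptyset}
\begin{cases}
H^{\alpha/2}(s+H)^{1-\alpha/2}\,a^{-\alpha},& a\le1,\\
H/\log(1+a),& a>1.
\end{cases}
$$

Every density with finite Fisher information has $\alpha=2$, by monotonicity of $I$ and Lemma 1(iii) below. Cauchy and Gaussian errors therefore require sample sizes of the same order for every $\Sigma$.

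Uniform errors have $\alpha=1$, as follows from $f_t(y)=\Phi(y/\sqrt t)-\Phi((y-1)/\sqrt t)$. For $\alpha<2$, the nuisance coefficients multiply the requirement by $(1+s/H)^{1-\alpha/2}$.

### 4.3 Comparison with Hellinger separation

Take $p=s^2$ and $\delta=1/s$. The following examples concern condition (2) with a fixed $d_0$. The theorems of [17] carry further hypotheses.

*Condition (2) can ask for too much.* Let the errors be standard normal, let $\gamma^2=1/s$, and let $\Sigma^{-1}=I+\mathbf 1_S\mathbf 1_S^T$ with $|S|=s$. The vector $\beta=\gamma\mathbf 1_S$ has $\|\beta\|\le\gamma$. Comparison with the empty model gives $C_{\min}\le C\gamma^2/s$, so (2) requires $n\gtrsim s^2\log s$. But $\kappa^2=\gamma^2/2$, and Proposition 1 shows that $n\asymp s\log s$ suffices throughout $B(s,\gamma)$.

*Condition (2) can ask for too little.* Let the errors be uniform and $\gamma=1$. Let the features have unit variance and be independent, except that the difference of the first two has variance $s^{-2}$. The squared Hellinger distance between coefficient vectors differing by $v$ is of order $\min(\|v\|,1)$. Hence $C_{\min}\ge c/s$ throughout $B(2s,1)$, and (2) holds with $n\asymp s\log s$. However, $U=\{1,2\}$ has $a=1/s$ and $H\asymp\log s$. Proposition 2 gives $n_*\asymp s^{3/2}\sqrt{\log s}$.

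## 5 Appendix

### Preliminaries

Let $T_\rho\Psi(x)=E\Psi(\rho x+\sqrt{1-\rho^2}\,G)$. Borell's reverse hypercontractive inequality [4] implies, in any dimension,
$$
\exp E\log T_\rho\Psi(G)\ge\big(E\Psi^{1/2}(G)\big)^2\qquad(\Psi\ge0,\ \rho^2\le1/2). \tag{5}
$$
We also use concentration for $\omega$ uniform on the unit sphere in $\mathbb R^m$ [10]. We have $P(|\omega_1|>x)\le2e^{-cmx^2}$. The same bound holds for the probability that $\omega$ is at distance at least $x$ from a given set of measure at least $1/2$.

Let $\psi_t=f_t'/f_t$. Expectations of functions of $\psi_t$ are evaluated at $z=\varepsilon+V$, where $V\sim N(0,t)$. Differentiating the convolution gives
$$
\psi_t=-E(V|z)/t,\qquad f_t''/f_t=\psi_t'+\psi_t^2=E(V^2-t\,|\,z)/t^2 . \tag{6}
$$
In particular, $\psi_t'\ge-1/t$. Each $f_t^{(k)}/f_t$ is a conditional expectation of a polynomial in $V$, so it has all moments. This justifies the integrations by parts below, and the identity $I'(t)=-E(\psi_t')^2$ of [12], without tail assumptions.

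**Lemma 1.**

(i) $\int_t^u v\,E\{(\psi_v')^2+\psi_v^4\}\,dv\le tI(t)+8D(t,u)$.

(ii) $E\{f_t(z)/f_t(z-x)\}\le1+3x^2I(t)e^{3x^2/(2t)}$.

(iii) $tI(t)\le1$ for all $t$, and $tI(t)\ge1/(2\pi e)$ for $t\ge\sigma^2$.

*Proof.* Integration by parts gives
$$
E\psi_t^{2k}=-(2k-1)E\psi_t^{2k-2}\psi_t'\le(2k-1)t^{-1}E\psi_t^{2k-2}.
$$
Hence $E\psi_t^4\le3I(t)/t$, and
$$
E\psi_t^2e^{t\psi_t^2/4}\le I(t)\,EG^2e^{G^2/4}\le3I(t).
$$
Part (i) follows by integrating $-vI'(v)$ by parts.

For (ii), the bound $\psi_t'\ge-1/t$ gives
$$
\log\frac{f_t(z)}{f_t(z-y)}\le y\psi_t(z)+\frac{y^2}{2t}\le\frac{t\psi_t^2(z)}4+\frac{3y^2}{2t}.
$$
The squared $L^2(f_t)$-norm of $f_t'(\cdot+y)/f_t$ equals $E\{\psi_t^2(z)f_t(z)/f_t(z-y)\}$, which is therefore at most $3I(t)e^{3y^2/(2t)}$. Integrate over $y$ between $0$ and $x$, using Minkowski's inequality. This bounds the norm of $f_t(\cdot+x)/f_t-1$, whose square is the left side of (ii) minus one.

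The upper bound in (iii) follows from (6). For $t\ge\sigma^2$,
$$
\sqrt{I(t)}\ge\int|f_t'|\ge2f_t(0)\ge(2\pi et)^{-1/2}.\qquad\square
$$

Criterion (3) tends to infinity at zero and, by (iii), has positive derivative on $[\sigma^2,\infty)$. Thus $t_\lambda$ exists and lies in $(0,\sigma^2)$. Adding the optimality inequalities for two values of $\lambda$ shows that $t_\lambda$ is nonincreasing. Therefore $\Delta_\lambda(a)$ is nondecreasing in $\lambda$, and $C_*(n)$ is nondecreasing in $n$.

In each proof we choose a number $K$ and write
$$
\lambda=n/K,\qquad t=t_\lambda,\qquad J(u)=nD(t,t+u).
$$
The function $J$ is increasing and concave. Optimality in (3) gives $ntI(t)=K$ and
$$
\frac K2\log\Big(1+\frac ut\Big)\le J(u)\le\frac{Ku}{2t},\qquad nD(w,t)\le\frac K2\log\frac tw\quad(w\le t). \tag{7}
$$
Finally, monotonicity of $C_*$ gives
$$
C_*(\lambda s)\ge1/n_*\ \text{ if }\lambda s>n_*,\qquad C_*(\lambda s)\le1/n_*\ \text{ if }20s\le\lambda s<n_*. \tag{8}
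$$

### Proof of Theorem 1

Take $K=C_0s$. Put $g=f_t$ and $g_u=f_{t+u}$. Let $z=(z_i)$ be the errors after Step 1; they are independent with density $g$. Let $W$ be an independent $n\times2s$ standard Gaussian matrix. Draw $\hat v$ from the density proportional to
$$
L(v)=\prod_i\{g(z_i-W_i^Tv)/g(z_i)\}^{1/2}.
$$
For $T\supset A$, conditionally on $z$, the vector $\Sigma_{TT}^{1/2}(\hat\beta_T-\beta_T)$ has the law of the first $|T|$ coordinates of $\hat v$. Given $z$, the law of $\hat v$ is spherically symmetric.

**Lemma 2.** If $C_0$ is large and $\lambda\ge20$, there is an event depending only on $z$, of probability at least $1-e^{-2s}$, on which
$$
P(|\hat v|^2>u\mid z)\le\exp\{Cs-cJ(u)\}\qquad\text{for all }u\ge t. \tag{9}
$$

*Proof.* Until the last line, generic constants do not depend on $C_0$. Put
$$
r_u(y)=\frac{Eg^{1/2}(y+\sqrt uG)}{g^{1/2}(y)},\qquad R(u)=\prod_ir_u(z_i).
$$
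Then $E\{L(v)|z\}=R(|v|^2)$. We first find an event $\mathcal E$, depending only on $z$, such that
$$
P(\mathcal E^c)\le Cse^{-cK},\qquad E\{R(u)1_{\mathcal E}\}\le e^{-J(u)/64}\quad(u\ge t). \tag{10}
$$

*Moderate $u$.* For $w\ge t/2$, put $d=D(t,t+w)$ and $\Lambda=\log(1+w/t)$. Define
$$
j_w(y)=\log g(y)-E\log g_w(y+\sqrt wG).
$$
The heat equation gives
$$
j_w(y)=-\int_t^{t+w}E\,(\psi_v'+\psi_v^2/2)(y+\sqrt{v-t}\,G)\,dv .
$$
For $j=j_w(z_1)$, it follows that $Ej=d$. Jensen's inequality gives $Ee^{-j}\le1$. By Cauchy–Schwarz, Lemma 1(i) and (7),
$$
Ej^2\le C\Lambda\{tI(t)+d\}\le C\Lambda d .
$$
For $0\le\theta\le1$ and real $x$,
$$
e^{-\theta x}\le1-\theta x+\theta^2(x^2/2+e^{-x}-1+x).
$$
Chernoff's bound with $\theta=c/\Lambda$, together with (7), now yields
$$
P\Big\{\sum_ij_w(z_i)<J(w)/2\Big\}\le e^{-cJ(w)/\Lambda}\le e^{-cK/2}. \tag{11}
$$

For $u\ge2w$, apply (5) to $\Psi(x)=g(y+\sqrt u\,x)$ with $\rho^2=w/u$. Jensen's inequality then gives
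$$
r_u^2(y)\le e^{-j_w(y)}\,E\,\frac{g_{u-w}}{g_w}(y+\sqrt wG).
$$
The last factor has mean one when $y$ has density $g$. So the expectation of $R(u)$, restricted to the complement of the event in (11), is at most $e^{-J(w)/4}$.

Let $w_0=t/2$ and define $w_k$ by $J(w_k)=2^kJ(w_0)$. For $2w_k\le u\le2w_{k+1}$, concavity gives $J(u)\le4J(w_k)$. By Lemma 1(iii),
$$
J(u)\le n\Gamma+(n/2)\log(u/\sigma^2)\qquad(u\ge\sigma^2). \tag{12}
$$
Thus $J(u^*)\le65n\Gamma$ for $u^*=\sigma^2e^{128\Gamma}$. By Assumption A, at most $Cs$ of the intervals $[2w_k,2w_{k+1}]$ cover $[t,u^*]$. Exclude the event in (11) for each corresponding $w_k$. This proves (10) for $u\le u^*$.

*Large $u$.* Since $t\le\sigma^2$, we have $P(|z_1|\le2\sigma)\ge1/3$. Hence $P\{g(z_1)\ge1/(48\sigma)\}\ge1/4$. Except with probability $e^{-n/32}$, at least $n/8$ indices satisfy this inequality. Include this event in $\mathcal E$.

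Cauchy–Schwarz gives $Eg^{1/2}(y+\sqrt uG)\le(4\pi u)^{-1/4}$. For the indices just described, $r_u(z_i)\le4(\sigma^2/u)^{1/4}$. So on $\mathcal E$,
$$
R(u)\le(\sigma^2/u)^{n/32}\prod_i\{4+r_u(z_i)\}.
$$
Since $Er_u(z_1)\le1$, the product has mean at most $5^n$. With (12), this proves (10) for $u\ge u^*$.

*Normalization.* Let $\mathcal O=\{v:|v|^2\le t/6\}$. For $v\in\mathcal O$, Lemma 1(ii) gives
$$
E\{1/L(v)\}\le\{1+2tI(t)\}^{n/2}\le e^K.
$$
By Jensen's inequality, $E\{\operatorname{vol}(\mathcal O)/\int L\}\le e^K$. Markov's inequality and (10) show that, outside an event of probability $Cse^{-cK}$,
$$
E\Big\{\frac{\operatorname{vol}(\mathcal O)}{\int L}\,\Big|\,z\Big\}\le e^{2K},\qquad\int_t^\infty R(w)e^{J(w)/64}\,\frac{t\,dw}{w^2}\le e^K .
$$
For large $C_0$, the second bound and (7) give
$$
\frac{E\{\int_{|v|^2>u}L\mid z\}}{\operatorname{vol}(\mathcal O)}=s\int_u^\infty\Big(\frac{6w}t\Big)^sR(w)\frac{dw}w\le e^{2K-J(u)/128}.
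$$
The ratio $\int_{|v|^2>u}L/\int L$ is at most its own square root. By Cauchy–Schwarz, its conditional mean is at most $e^{2K-J(u)/256}$. Fixing $C_0$ large completes the proof. $\square$

Let $M=n/n_*$, which is at least a large constant. By (8),
$$
J(a^2(U|S))\ge MH(U|S) \tag{13}
$$
for all admissible pairs with $U\neq\emptyset$. Condition on $z$ in the event of Lemma 2. For $T=A\cup U$, with $U\cap A=\emptyset$ and $|U|\le s$, put
$$
\xi=\hat\beta_T-\beta_T,\qquad \mathcal B=[-\gamma/4,\gamma/4]^T.
$$

Consider any rival $S'\ne A$ with $S'\setminus A=U$. Since $\beta_T+\mathcal B\subset M_T(A)$, we have $d_T(A)\le\operatorname{dist}(\xi,\mathcal B)$.

- If $U=\emptyset$, then $A$ beats $S'$ whenever $\xi\in\mathcal B$.
- If $U\ne\emptyset$, elements of $M_T(A)$ and $M_T(S')$ differ by at least $\gamma/2$ on every coordinate in $U$. The two sets are at distance at least $a/2$, where $a=a(U|A)$. So $A$ beats $S'$ whenever $\operatorname{dist}(\xi,\mathcal B)<a/4$.

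These conditions depend on $S'$ only through $U$.

Choose $C_1\ge2$ large. If $J(a^2)\ge C_1s$, then (7), (9) and concavity give $P(|\hat v|\ge a/4\mid z)\le e^{-cJ(a^2)}$.

For the remaining cases, use (7) and (9) to choose $C_2$ with $P(|\hat v|^2>C_2t\mid z)\le e^{-C_1s}$. Condition on a value of $|\hat v|^2\le C_2t$. For $j\in T$,
$$
a_j^2:=a^2(\{j\}\,|\,T\setminus\{j\})=\gamma^2/(\Sigma_{TT}^{-1})_{jj}.
$$
Spherical symmetry, (7) and (13) give
$$
P(|\xi_j|>\gamma/4)\le2e^{-csa_j^2/t}\le2\delta^{cM}.
$$
Thus $P(\xi\notin\mathcal B)\le4s\delta^{cM}\le1/2$. Concentration on the sphere then bounds $P\{\operatorname{dist}(\xi,\mathcal B)\ge a/4\}$ by $2e^{-csa^2/t}$, and hence by $2e^{-cJ(a^2)}$.

In all cases, the failure probability for a nonempty $U$ is at most
$$
3e^{-cJ(a^2)}\le3\{\delta/N_A(a)\}^{cM}.
$$
Ordering the sets by $a(U|A)$ shows that $\sum_{U\ne\emptyset}N_A(a(U|A))^{-2}\le1$. The total failure probability is therefore at most
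$$
2e^{-2s}+(4s+3)\delta^{cM}\le\delta .
$$
This total includes the event $|\hat v|^2>C_2t$ for $T=A$, so part B follows too. $\square$

### Proof of Theorem 2

Suppose first that $n>s$. Take $K=c_0s$, with $c_0$ a small universal constant.

The argument has three steps. The posterior of the nuisance coefficients is spread at every scale below $\sqrt t$. Its low-dimensional projections therefore have controlled densities. This allows the nuisance coefficients to hide an added feature.

**Lemma 3.** Let $s\le m\le2s$, and let $\eta$ be uniform on the sphere of radius $\sqrt t$ in $\mathbb R^m$. Let $Y=W\eta+\varepsilon$, where $W$ is an $n\times m$ standard Gaussian matrix, and let $\Pi$ be the posterior of $\eta$. If $c_0$ is small, then with probability at least $0.999$,
$$
\int|\eta-\eta'|^{-k}\,\Pi(d\eta')\le(C/t)^{k/2}\qquad\text{for }0<k\le m/4. \tag{14}
$$

*Proof.* Write $W\eta=\sqrt t\,G$. For $x=\sqrt t\,e^{-\ell}$, put
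$$
\Xi(\ell)=\sum_i\log\frac{f_{x^2}(\varepsilon_i+xG_i)}{f_t(Y_i)} .
$$
With $w=x^2$ and $V=xG_1$,
$$
x\frac d{dx}\log f_{x^2}(\varepsilon_1+xG_1)=V\psi_w+wf_w''/f_w .
$$
By (6), this has mean $-wI(w)$ and second moment at most $2wI(w)+Cw^2E\{(\psi_w')^2+\psi_w^4\}$. It follows that
$$
\Xi(\ell)=nD(x^2,t)+\int_0^\ell\zeta(l)\,dl
$$
for a centered process $\zeta$. Use Lemma 1(i), the bound $wI(w)\le4D(w/2,w)$, and (7). For $\ell\ge1$ they give
$$
E\int_0^\ell\zeta^2\le CnD(x^2/2,t)\le C\min(K\ell,n\Gamma).
$$
By the Cauchy–Schwarz and Markov inequalities, the probability that $|\int_0^\ell\zeta|>m\ell/16$ for some $\ell\in[2^j,2^{j+1}]$ is at most
$$
C\min(K,n\Gamma2^{-j})/m^2 .
$$
Since $\log(n\Gamma)\le s$, the sum over $j\ge0$ is at most $Cc_0\log(e/c_0)$. Also $nD(x^2,t)\le K\ell$. For small $c_0$, the event
$$
\mathcal F=\{\Xi(\ell)\le m\ell/8\text{ for all }\ell\ge1\}
$$
therefore has probability at least $0.9999$.

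Put $\mathcal L(\eta')=\prod_if(Y_i-W_i^T\eta')/f_t(Y_i)$, and let $Z$ be its prior mean. Then $Z$ is the density of $(W,Y)$ with respect to the product of its marginals. Hence $P(Z\le10^{-4})\le10^{-4}$. This is the planting argument; see [1].

Let $\alpha=\eta^T\eta'/t$, and suppose $1-\alpha=e^{-\ell}$ with $\ell\ge1$. Averaging over the part of $W$ orthogonal to $\eta$ gives
$$
E\{\mathcal L(\eta')\mid\eta,\varepsilon,G\}=e^{\Xi(\ell)}\prod_i\frac{f_{(1-\alpha^2)t}}{f_{x^2}}(\varepsilon_i+xG_i).
$$
The product has mean one. Under the prior, $\alpha$ has density at most $C\sqrt m\,(1-\alpha^2)^{(m-3)/2}$. Writing $d\eta'$ for the prior, we obtain
$$
E\Big\{1_{\mathcal F}\int_{1-\alpha\le1/e}(1-\alpha)^{-m/8}\mathcal L(\eta')\,d\eta'\Big\}\le\int(1-\alpha)^{-m/4}\,d\eta'\le e^{Cm}.
$$
Markov's inequality and the bound on $Z$ give $\int(1-\alpha)^{-m/8}d\Pi\le e^{Cm}$ with probability at least $0.999$. Since $|\eta-\eta'|^2=2t(1-\alpha)$, Jensen's inequality gives (14). $\square$

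*Proof of part B.* Take $m=s$. Whiten the features on the known support, and translate the sphere so that all coefficients exceed $\gamma$. By (14), a posterior draw $\eta'$ satisfies $P(|\eta-\eta'|^2\le4ct)\le0.01$ for small $c$.

Suppose an estimator lies within $\sqrt{ct}$ of $\eta$ with probability $q$. By conditional independence, it lies within that distance of both $\eta$ and $\eta'$ with probability at least $q^2$. Thus $q\le0.1$. $\square$

Let $W_1$ be an $n\times s$ standard Gaussian matrix. Given $W_1$, let $q$ be the density of the projection of $\varepsilon$ onto the orthogonal complement of its columns. Let $q_u$ be the corresponding density for $\varepsilon+\sqrt uG$. We evaluate these densities at a vector in $\mathbb R^n$ by first projecting it.

**Lemma 4.** Let $a>0$ and $L=C\{1+J(a^2)\}$.

(i) $P\{q(\varepsilon)\le e^Lq_{a^2}(\varepsilon+aG)\}\ge0.9$.

(ii) If $J(a^2)\le cs$, there is a compactly supported law $\nu$ on $[2a^2,\infty)$ such that, for an independent $u\sim\nu$,
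$$
E\min\{1,\ q(\varepsilon+\sqrt uG)/q(\varepsilon)\}\ge e^{-L}.
$$

*Proof.* Fix an integer $1\le k\le s/4$. Apply Lemma 3 with $m=s+k$, $W=(W_1,W_2)$ and $\eta=(\eta_1,\eta_2)$. Let $\phi$ and $\pi$ be the prior and posterior densities of $\eta_2\in\mathbb R^k$.

*A bound on the posterior density.* We use the energy argument for random projections [11]. A $k$-dimensional projection of the uniform law on a sphere of radius $r$ has density at most $\{m/(2\pi r^2)\}^{k/2}$. The event $\mathcal G$ in (14) and the joint law of $(W,\eta,\eta')$ are rotation invariant. Hence, for the ball $B_\rho\subset\mathbb R^k$,
$$
\frac{P(\mathcal G,\ |\eta_2-\eta_2'|\le\rho)}{\operatorname{vol}B_\rho}\le(Cm)^{k/2}E\{1_{\mathcal G}|\eta-\eta'|^{-k}\}\le(Cm/t)^{k/2}.
$$
Let $\rho\to0$. Lebesgue's differentiation theorem and Fatou's lemma give
$$
E\{1_{\mathcal G}\pi(\eta_2)\}\le(Cm/t)^{k/2}.
$$

Next, $E|\eta_2|^2=kt/m$. So, except with arbitrarily small fixed probability, $\eta_2$ lies in a ball of volume $(Ct/m)^{k/2}$, and consequently $\phi(\eta_2)\ge(cm/t)^{k/2}$.

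Let $\bar\pi(b)\propto\phi(b)q(Y-W_2b)$ be the posterior given only $W$ and the projection of $Y$. Then $E\{\bar\pi(\eta_2)/\pi(\eta_2)\}\le1$. Put $h=\bar\pi/\phi$. Markov's inequality and the last three bounds give
$$
P\{h(\eta_2)>e^{C_3k}\}\le0.002
$$
for a universal $C_3$.

*Small perturbations.* We have $q(\varepsilon+W_2(\eta_2-b))/q(\varepsilon)=h(b)/h(\eta_2)$. Moreover,
$$
\int\phi(b)\min\Big\{1,\frac{h(b)}{h(\eta_2)}\Big\}db\ \ge\ e^{-C_3k}\,\bar\pi\{h\le e^{C_3k}\}\,1\{h(\eta_2)\le e^{C_3k}\}.
$$
The product of the last two factors has mean at least $0.996$. Its conditional mean given $(W_1,\varepsilon)$ is therefore at least $1/2$ with probability at least $0.99$.

For an independent $b\sim\phi$, the vector $W_2(\eta_2-b)$ is distributed as $\sqrt uG$, where $u=|\eta_2-b|^2$. It is independent of $(W_1,\varepsilon)$. If $a^2\le c_1kt/s$ with $c_1$ small, the bound on the density $\phi$ gives
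$$
P(u\le2a^2)\le\{Cma^2/(kt)\}^{k/2}\le e^{-C_3k}/4.
$$
Let $\nu$ be the law of $u$ given $u>2a^2$, and put
$$
\Psi_u(x)=\min\{1,\ q(\varepsilon+\sqrt u\,x)/q(\varepsilon)\}.
$$
With probability at least $0.99$ over $(W_1,\varepsilon)$,
$$
\int E_G\Psi_u(G)\,\nu(du)\ge e^{-C_3k}/4. \tag{15}
$$

Put $F=\int T_{a/\sqrt u}\Psi_u\,\nu(du)\le1$. The geometric mean is concave and homogeneous. So (5) and (15) give
$$
\exp E_G\log F(G)\ge\int(E_G\Psi_u)^2\,\nu(du)\ge e^{-2C_3k}/16 .
$$
Also $F(G)\le\tilde q(\varepsilon+aG)/q(\varepsilon)$, where $\tilde q=\int q_{u-a^2}\,\nu(du)$ is a probability density. The ratio $(\tilde q/q_{a^2})(\varepsilon+aG)$ has mean one. Applying Markov's inequality to this ratio and to $-\log F(G)$ gives
$$
P\{q(\varepsilon)\le e^{Ck}q_{a^2}(\varepsilon+aG)\}\ge0.97. \tag{16}
$$

Let $a_1^2=c_1\lfloor s/4\rfloor t/s$. For $a\le a_1$, choose $k=\lceil sa^2/(c_1t)\rceil$. By (7), $k\le1+CJ(a^2)$. Then (16) and (15) prove (i) and (ii) for such $a$. By (7), the hypothesis of (ii) implies $a\le a_1$.

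*Large perturbations.* For $a>a_1$, write $aG=a_1G'+V$ with independent Gaussian terms. The variable
$$
\log\frac{q_{a_1^2}(\varepsilon+a_1G')}{q_{a^2}(\varepsilon+aG)}
$$
is an information density, so its negative part has mean at most one. By data processing and (7), its mean is at most
$$
nD(a_1^2,a^2)\le Cs+J(a^2)\le CJ(a^2).
$$
Markov's inequality and (16) at $a_1$ prove (i). $\square$

*Proof of part A.* By (8), there is an admissible pair $(S,U)$ with $U\ne\emptyset$ for which $a=a(U|S)$ and $N=N_S(a)\ge2$ satisfy
$$
J(a^2)\le(n/n_*)\log(N/\delta). \tag{17}
$$

We first arrange that $|S|\ge s$. If $|S|<s$, choose disjoint $S_1,S_2\subset S^c$, each of size $s-|S|$. The map $U\mapsto(U\setminus S_1,U\setminus S_2)$ is injective, and
$$
a(U\setminus S_i\,|\,S\cup S_i)\le a(U|S).
$$
So one of the sets $S\cup S_i$ has count at least $\sqrt N$. Replace $S$ by that set. In either case, $|S|\ge s$ and $N_S(a)\ge\sqrt N>1$.

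For each nonempty $U$ counted by $N_S(a)$, take a minimizer in the definition of $a(U|S)$. Scale it up to a vector $v_U$ of norm $a$. Minimization over the coordinates in $S$ makes $Xv_U/a$ a standard Gaussian vector independent of $X_S$.

Fix $S_0\subset S$ of size $s$, and consider $\beta=\theta+bv_U$. Here $\theta$ is uniform on $[R,2R]^{S_0}$, equals $R$ on $S\setminus S_0$, and vanishes elsewhere. The multiplier $b$ is bounded, and either $b=0$ or $|b|\ge1$. For large $R$, these vectors belong to $B(2s,\gamma)$. Their support is $S$ when $b=0$, and $S\cup U$ otherwise.

As $R\to\infty$, a fixed translation of $\theta_{S_0}$ changes its law by $o(1)$ in total variation. In the limit, any method can therefore be simulated from $X$ and the projection $\bar Y$ of $\varepsilon+bXv_U$ orthogonally to the columns of $X_{S_0}$. After whitening, those columns form the matrix $W_1$ of Lemma 4.

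Suppose $N\ge1/\delta$. Take $b=1$ and choose $U$ uniformly among the $N'\ge\sqrt N-1$ nonempty sets. Let $P_U$ be the law of $(X,\bar Y)$. Let $Q$ be the law under which $\bar Y$ has density $q_{a^2}$ given $X$. Lemma 4(i) gives $P_U(dP_U/dQ>e^L)\le0.1$. The average probability of correct selection is thus at most
$$
0.1+\frac{e^L}{N'}\sum_UQ(\hat A=S\cup U)\le0.1+\frac{e^L}{N'} .
$$
By (17), $L\le C\{1+2(n/n_*)\log N\}$, while $N\ge s\ge C$. For $n\le cn_*$, the displayed bound is below $1/2$.

Suppose instead that $N<1/\delta$. Then
$$
J(a^2)\le2(n/n_*)\log(1/\delta)\le cs .
$$
Fix one nonempty $U$, and compare $b=0$ with $b=-\sqrt u/a$, where $u\sim\nu$. By Lemma 4(ii) and concavity of $x\mapsto\min(1,x)$, the two laws of $(X,\bar Y)$ have overlap at least $e^{-L}$. One of the two error probabilities is at least $e^{-L}/2$. This exceeds $\delta$ when $n\le cn_*$, because $\delta\le1/s$ is small.

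It remains to treat $n\le s$. Take $S=S_0$ and $U=\{j\}$ with $j\notin S$. The columns of $X_S$ span $\mathbb R^n$, so $\bar Y=0$. The same reduction shows that the worst-case error is at least $1/2$. $\square$

### Proof of Proposition 1

We use the Gaussian translation argument behind the dual Sudakov inequality [10]. Let $\zeta\sim N(0,\tau^2\Sigma^{-1})$, with $\tau^2=\kappa^2/(8\log4p)$. A union bound shows that the cube $\mathcal Q=(-\gamma/2,\gamma/2)^p$ has probability at least $1/2$. By symmetry and Jensen's inequality,
$$
P(\zeta\in v+\mathcal Q)\ge\tfrac12e^{-\|v\|^2/(2\tau^2)} .
$$
For fixed $S$, minimizers belonging to different sets $U$ differ by at least $\gamma$ in some coordinate. Their translated cubes are therefore disjoint, and
$$
N_S(a)\le2(4p)^{4a^2/\kappa^2}.
$$
Also $N_S(a)\le(p+1)^s$, and $a=a(U|S)\ge\kappa$ when $U\ne\emptyset$. Hence
$$
H(U|S)\le C\min(a^2/\kappa^2,\,s)\log p .
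$$
Concavity in $a^2$ gives $\Delta_\lambda(a)\ge\min\{a^2/(s\kappa^2),1\}\,\Delta_\lambda(\kappa\sqrt s)$. This proves the first assertion.

For $\Sigma=I$, take $S=\emptyset$ and $|U|=s$. Then $a=\gamma\sqrt s$ and $H\ge\log\binom ps\ge(s/2)\log p$. $\square$

### Proof of Proposition 2

Since $\lambda t_\lambda I(t_\lambda)=1$ and $t_\lambda<\sigma^2$, we have $t_\lambda\asymp\lambda^{-2/\alpha}$. For $a\le1$, integration gives $\Delta_\lambda(a)\asymp a^2(t_\lambda+a^2)^{\alpha/2-1}$. Thus
$$
n\Delta_{n/s}(a)\asymp\min\{sa^2(n/s)^{2/\alpha},\ na^\alpha\}.
$$
For $a>1$, we have $\Delta_\lambda(a)\asymp\log(1+a)$. Solving $n\Delta_{n/s}(a)\ge H$ for each admissible pair, subject to $n\ge20s$, gives the stated formula. $\square$
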